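\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\Llin}{L_{\mathrm{lin}}}
\newcommand{\Lcont}{L_{\mathrm{cont}}}
\newcommand{\Lbit}{L_{\mathrm{bit}}}

\title{Sharp Limits of Derandomized Compressed Sensing\\ with an Unknown Orthonormal Basis for Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random linear samples are known to recover sparse signals whichever orthonormal basis carries the sparsity. Amini and Marvasti showed that one deterministic compressive sampler, linear or not, cannot do this for $k$-sparse signals with $k\geq2$. In this paper we show that a single basis defeats a long list of samplers at once, and we find how long a list must be to contain a good sampler for every basis. For complex $m\times n$ matrices with $2k\leq m\leq\sqrt{kn/2}$, and in several other ranges, we obtain the exact length; in the stated range it is $\lfloor n(n-1)/(2(m-2k+1))\rfloor+1$. For real signals and $m=o(n)$, continuous nonlinear samplers need asymptotically the same length. For completely arbitrary samplers with $b$ output bits and precision $\varepsilon$, in the natural ranges of $b$, the length has order $n^2\log(1/\varepsilon)/b$ when $k\geq2$ and $n^2/b$ when $k=1$.
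\end{abstract}

\section{Introduction}

A vector of length $n$ is $k$-sparse in an orthonormal basis $\bPsi$ if it is a combination of at most $k$ basis vectors. Such vectors can be recovered stably from $O(k\log(n/k))$ random linear samples \cite{Donoho}. The distribution of the sampling matrix need not depend on $\bPsi$, so only the decoder has to know the basis \cite{BDDW}.

Amini and Marvasti \cite{AM} asked whether this property survives when the randomness is removed. They proved that every matrix with fewer than $n$ rows fails in some basis. For $k\geq2$ they proved the same for every non-injective sampling function, while for $k=1$ they constructed a nonlinear sampler that works in all bases. One way around such obstructions is adaptivity. Logarithmically many adaptive continuous samples approximate any vector \cite{KNU}, and logarithmically many are necessary \cite{Ullrich}. Here we keep the samples non-adaptive, as in \cite{AM}.

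The theorem of \cite{AM} says that some randomness is needed, but not how much. A random sampler with $R$ possible seeds is a list of $R$ deterministic samplers. It succeeds with positive probability in every basis only if no basis defeats the whole list. For $m\times n$ matrices, the argument of \cite{AM} applied to the stacked matrix gives $R\geq n/m$. In the other direction, the closest results that we know concern subspace designs and rank condensers \cite{GK,FG}. These are lists in which only $O(kn/(m-2k+1))$ matrices fail to be injective on any \emph{one} subspace of dimension $2k$. A basis, however, has $\binom{n}{2k}$ coordinate subspaces of this dimension, and the same matrix must be injective on all of them.

We will show that the true threshold is about
\[
\frac{n^2}{2(m-2k+1)}.
\]
For complex matrices we determine it exactly in a wide range, which includes $m=O(k\log(n/k))$ when $n/k$ is large (Theorem~\ref{thm:lin}). For continuous nonlinear samplers we obtain the same leading term over $\R$, and also over $\C$ when $k=1$ or $k=o(m)$ (Theorem~\ref{thm:cont}). We then take the setting of \cite{AM}, where the sampling functions are arbitrary but their outputs have to be quantized. There we extend the impossibility theorem from one sampler to a number of samplers that is optimal up to an absolute constant (Theorem~\ref{thm:bit}). The exceptional role of $k=1$ appears as the loss of a factor $\log(1/\varepsilon)$ (Theorem~\ref{thm:one}). We are not aware of earlier lower bounds of these orders.

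Some of our tools are borrowed. The cohomology of flag manifolds was used by An and Djokovi\'c \cite{AD} to produce zero patterns in matrices, and related arguments for orthonormal frames appear in \cite{BK}. The pairs of sparse vectors in Section~\ref{sec:cont} are modelled on the non-embeddability argument of Flores \cite{Flores}. Each round in the proof of the lower bound of Theorem~\ref{thm:bit} uses the two-vector observation of \cite{AM}. Lemma~\ref{lem:stable} follows Newman's method of fixing a short random list \cite{Newman}.

\section{Preliminaries}

Let $\K$ be $\R$ or $\C$, and let $\delta=\dim_{\R}\K$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. An orthonormal basis of $\K^n$ is identified with an orthogonal or unitary matrix $\bPsi$, and $\Sigma_k(\bPsi)$ is the set of vectors that are $k$-sparse in it. We always assume $1\leq k\leq n/2$.

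We consider three kinds of samplers.
\begin{enumerate}
\item A \emph{linear sampler} is a matrix $\bPhi\in\K^{m\times n}$.
\item A \emph{continuous sampler} is a continuous map $f:\K^n\to\K^m$.
\item A \emph{$b$-bit sampler} is any function from the unit ball of $\K^n$ to a set with $2^b$ elements. No regularity, not even measurability, is assumed.
\end{enumerate}
A sampler of the first two kinds \emph{succeeds} in $\bPsi$ if it is injective on $\Sigma_k(\bPsi)$. For a matrix, this means that its kernel contains no nonzero element of $\Sigma_{2k}(\bPsi)$. For the third kind we fix a precision $0<\varepsilon\leq1/2$. The sampler succeeds in $\bPsi$ if any two vectors of $\Sigma_k(\bPsi)$ in the unit ball that have the same output are at distance at most $\varepsilon$. When a sampler does not succeed, we say that $\bPsi$ \emph{defeats} it.

A list of samplers is \emph{universal} if, in every orthonormal basis, at least one of its members succeeds. The smallest length of a universal list is denoted by $\Llin$, $\Lcont$ or $\Lbit$, according to the kind of sampler. The negative results of \cite{AM} concern lists of length one.

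If the smallest length is $L$, then any $L-1$ samplers are defeated by a common basis. Applying this to the most likely seeds, we see that every random sampler with $R$ seeds fails in some basis with probability at least
\begin{equation}\label{eq:prob}
\min\{1,(L-1)/R\}.
\end{equation}

Two standard facts will be used repeatedly.
\begin{description}
\item[Cup products.] If open sets $O_1,\dots,O_R$ cover a space and the cohomology class $\alpha_j$ restricts to zero on $O_j$ for each $j$, then $\alpha_1\cdots\alpha_R=0$.
\item[Nets.] Every subset of a ball of radius $r$ in a normed space of real dimension $d$ contains an $\eta$-net with at most $(1+2r/\eta)^d$ points.
\end{description}

\section{Linear Sampling for $k$-sparse Signals}

No matrix succeeds when $m<2k$, and one matrix is enough when $m\geq n$. We therefore assume $2k\leq m<n$ and put
\begin{equation}\label{eq:rho}
c=m-2k+1,\qquad
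\rho=\begin{cases}
\left\lfloor\dfrac{n(n-1)}{2c}\right\rfloor+1, & 2c\leq n,\\[3mm]
2(n-c), & 2c\geq n.
\end{cases}
\end{equation}
The two expressions agree when $2c=n$, and $\rho\leq1+n(n-1)/(2c)$ in both cases.

\begin{theorem}\label{thm:lin}
Let $2k\leq m<n$.
\begin{enumerate}
\item[(a)] Over $\R$ and over $\C$, almost every list of $\rho$ matrices is universal. Hence $\Llin\leq\rho$.
\item[(b)] Over $\C$, we have $\Llin=\rho$ whenever at least one of the following holds:
\[
2m^2\leq kn,\qquad m<4k,\qquad 2c\geq n,\qquad 2c\mid n.
\]
In all remaining cases, $\Llin\geq\rho-c+1$.
\end{enumerate}
\end{theorem}

By (a), every sublist of length $\rho$ of a generic list is universal. Under any of the four conditions in (b), the bound \eqref{eq:prob} is therefore attained. The best worst-case failure probability of a complex linear sampler with $r$ random bits is then exactly $\min\{1,(\rho-1)2^{-r}\}$.

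\subsection{Universality of generic lists}

We prove (a) by counting real dimensions of semialgebraic sets \cite{BCR}. Let $D(r)=rn-r(r+1)/2$, which is nondecreasing on the integers $0\leq r\leq n$. The orthonormal $r$-frames in $\K^n$ form a manifold of dimension $\delta D(r)+(\delta-1)r$. Put $R=\rho$ and $r=\min\{R,n\}$. Then
\begin{equation}\label{eq:count}
D(r)<Rc.
\end{equation}
Indeed, if $2c\leq n$ then $Rc>D(n)$. If $2c\geq n$, then $r=R$ and $D(R)=R(c-\frac12)$.

Let $Z$ be the set of products $\bPsi\bA$, where $\bPsi$ is an orthonormal basis and each column of $\bA\in\K^{n\times R}$ has between $1$ and $2k$ nonzero entries. Fix the positions of the nonzero entries of $\bA$, and suppose they occupy $u$ rows. After multiplying the basis vectors by scalars of modulus one, we may assume that the first nonzero entry in each of these rows is positive. Such matrices $\bA$ form a set of dimension at most $2kR\delta-(\delta-1)u$.

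For a fixed $\bA$ of rank $r'\leq\min\{u,r\}$, the product $\bPsi\bA$ depends only on the restriction of $\bPsi$ to the column space of $\bA$. It thus ranges over a set of dimension at most
\[
\delta D(r')+(\delta-1)r'\leq\delta D(r)+(\delta-1)u.
\]
There are finitely many patterns of nonzero entries, so $\dim Z\leq\delta(2kR+D(r))$.

A list $(\bPhi_1,\dots,\bPhi_R)$ is not universal exactly when there is $[\bv_1,\dots,\bv_R]\in Z$ with $\bPhi_j\bv_j=0$ for all $j$. The pairs consisting of a list and such a witness form a set of dimension at most $\dim Z+\delta Rm(n-1)$. The columns of a witness can be rescaled independently, so every non-universal list has a set of witnesses of dimension at least $\delta R$. The non-universal lists therefore form a set of dimension at most
\[
\dim Z+\delta Rm(n-1)-\delta R\leq\delta\big(Rmn-Rc+D(r)\big).
\]
By \eqref{eq:count} this is less than $\delta Rmn$, which proves (a).

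\subsection{A criterion for a common defeating basis}

For the rest of this section, $\K=\C$ and the basis vectors are indexed by $0,\dots,n-1$. Let $z_0,\dots,z_{n-1}$ be variables. For a set $A$ of indices, let $h_j(A)$ be the sum of all monomials of degree $j$ in the variables $z_i$, $i\in A$. Let $e_j(A)$ be the sum of the squarefree ones, and let $z_A=\prod_{i\in A}z_i$.

Call a polynomial \emph{admissible} if it is a rational linear combination of the polynomials $h_c(A)$ with $|A|\leq2k$. For a homogeneous polynomial $P$ of degree $\binom n2$, define
\[
\Lambda(P)=\sum_{\pi}\operatorname{sgn}(\pi)\,\big[z_0^{\pi(0)}\cdots z_{n-1}^{\pi(n-1)}\big]P.
\]
Here $\pi$ runs over the permutations of $\{0,\dots,n-1\}$, and the brackets extract a coefficient.

\begin{lemma}\label{lem:crit}
Suppose that $\Lambda(P_1\cdots P_R\,Q)\neq0$, where $P_1,\dots,P_R$ are admissible and $Q$ is a monomial of degree $\binom n2-Rc$. Then any $R$ complex $m\times n$ matrices are defeated by a common orthonormal basis.
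\end{lemma}

\begin{proof}
Let $\mathcal F$ be the manifold of ordered $n$-tuples of mutually orthogonal lines in $\C^n$. It carries the tautological line bundles $\ell_0,\dots,\ell_{n-1}$. By Borel's theorem \cite{Borel},
\[
H^*(\mathcal F;\Q)=\Q[z_0,\dots,z_{n-1}]/I,
\]
where $-z_i$ is the first Chern class of $\ell_i$, and $I$ is generated by the homogeneous symmetric polynomials of positive degree.

Antisymmetrization commutes with multiplication by symmetric polynomials, and it annihilates all polynomials of degree less than $\binom n2$. Hence $\Lambda$ vanishes on the part of $I$ of degree $\binom n2$. It follows that $P_1\cdots P_R\notin I$.

Modulo $I$ we have $\prod_i(1-z_it)=1$, and therefore $h_c(A)=(-1)^ce_c(\bar A)$, where $\bar A$ is the complement of $A$. Counting the occurrences of each squarefree monomial gives, for $|A|\leq2k$,
\[
\sum_{S\supseteq A,\ |S|=2k}h_c(S)=\binom{n-|A|-c}{2k-|A|}\,h_c(A)\pmod I.
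\]
The binomial coefficient is nonzero because $c+2k=m+1\leq n$. Thus, modulo $I$, every admissible polynomial is a combination of the $h_c(S)$ with $|S|=2k$. Expanding $P_1\cdots P_R$, we find sets $S_1,\dots,S_R$ of size $2k$ such that
\begin{equation}\label{eq:nonzero}
h_c(S_1)\cdots h_c(S_R)\neq0\quad\text{in }H^*(\mathcal F;\Q).
\end{equation}

Now let $\bPhi_1,\dots,\bPhi_R$ be given. Put $E_j=\bigoplus_{i\in S_j}\ell_i$, and let $O_j\subseteq\mathcal F$ be the open set over which $\bPhi_j$ is injective on $E_j$. Over $O_j$, the quotient $\C^m/\bPhi_jE_j$ is a bundle of rank $m-2k=c-1$, with total Chern class $\prod_{i\in S_j}(1-z_i)^{-1}$. Its $c$-th Chern class, which is $h_c(S_j)$, therefore vanishes on $O_j$.

By \eqref{eq:nonzero} and the fact on cup products, the sets $O_j$ do not cover $\mathcal F$. A point outside their union gives a basis in which every $\bPhi_j$ annihilates a nonzero $2k$-sparse vector.
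\end{proof}

\subsection{Construction of the products}

To prove (b), we build products as in Lemma~\ref{lem:crit}. We call $Q$ the \emph{remainder}. When $2c\leq n$, a remainder of degree less than $c$ gives $R=\rho-1$, and hence $\Llin=\rho$.

If $A$ and $B$ are disjoint, $|A|\leq c$ and $|A\cup B|\leq2k$, then inclusion--exclusion shows that
\begin{equation}\label{eq:adm}
z_A\,h_{c-|A|}(A\cup B)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,h_c(A'\cup B)
\end{equation}
is admissible. In particular, $z_i^c$ and $g_{ij}=\sum_{r=1}^{c-1}z_i^rz_j^{c-r}$ are admissible. For a positive multiple $w$ of $c$ and for $1\leq a\leq c$ with $w+a\leq n$, put
\[
B_{w,a}=z_w^w\prod_{r=1}^{a-1}z_{w+r}^{w}\,z_{w-r}^{w-c}\,g_{w+r,w-r}.
\]
This is a product of admissible polynomials. Its expansion is
\begin{equation}\label{eq:block}
B_{w,a}=z_w^w\sum_{\sigma}\prod_{r=1}^{a-1}z_{w+r}^{w+\sigma(r)}z_{w-r}^{w-\sigma(r)},
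\end{equation}
where $\sigma$ runs over all maps from $\{1,\dots,a-1\}$ to $\{1,\dots,c-1\}$. When $\sigma$ is a permutation of $\{1,\dots,a-1\}$, it permutes the exponents once on each side of $w$. The resulting sign is $\operatorname{sgn}(\sigma)^2=1$, so these terms cannot cancel in $\Lambda$.

\paragraph{Case 1: $2c\geq n$.}
Put $a=n-c$ and consider $B_{c,a}\prod_{i=0}^{c-a}z_i^i$. The exponents of a term form a permutation of $0,\dots,n-1$ exactly when $\sigma$ permutes $\{1,\dots,a-1\}$. So $\Lambda$ takes the value $(a-1)!$. The polynomial $B_{c,a}$ has $2a-1=\rho-1$ admissible factors, which gives $\Llin=\rho$.

From now on we assume $2c\leq n$.

\paragraph{Case 2: $m<4k$.}
Here $c\leq2k$, so every squarefree monomial of degree $c$ is admissible by \eqref{eq:adm}. Let $R=\rho-1$, and note that $R\geq n-1$. Write the variables in a row, with $z_i$ repeated $i$ times consecutively. Distribute the first $Rc$ entries cyclically among $R$ groups. Each group receives $c$ distinct variables. Thus $\prod_iz_i^i$ is a product of $R$ admissible monomials and a remainder, and $\Lambda(\prod_iz_i^i)=1$.

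\paragraph{Case 3: $2c\mid n$, and the general bound.}
For a multiple $N$ of $2c$ with $N\leq n$, put
\[
\Pi_N=\prod_{w=c,3c,\dots,N-c}z_{w-c}^{w-c}\,B_{w,c}.
\]
This is a product of admissible polynomials in $z_0,\dots,z_{N-1}$, of total degree $\binom N2$. By \eqref{eq:block}, a variable with index in $[w-c,w+c)$ always has its exponent in the same interval. The exponents are distinct exactly when every $\sigma$ is a permutation, and they then fill $\{0,\dots,N-1\}$. Hence, for a homogeneous polynomial $F$ in $z_N,\dots,z_{n-1}$ of degree $\binom n2-\binom N2$,
\begin{equation}\label{eq:split}
\Lambda(\Pi_NF)=\big((c-1)!\big)^{N/(2c)}\,\Lambda_N(F),
\end{equation}
where $\Lambda_N$ is defined like $\Lambda$, using the permutations of $\{N,\dots,n-1\}$.

Take $N=2c\lfloor n/(2c)\rfloor$ and $F=\prod_{i\geq N}z_i^i$. After extracting as many factors $z_i^c$ as possible, we are left with a remainder of degree
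\[
\sum_{i=N}^{n-1}(i\bmod c)\leq c(c-1).
\]
This gives $\Llin\geq\rho-c+1$. If $2c\mid n$, the remainder has degree zero and $\Llin=\rho$.

\paragraph{Case 4: $2m^2\leq kn$.}
By Case 2 we may assume $c>2k$. We use \eqref{eq:split} again, with a better choice of $F$. The idea is to let a few variables of highest index correct the residues modulo $c$ of the others. Put
\[
p=\min\{2k-1,\lfloor c/2\rfloor\},\qquad q=\lceil(c-1)/p\rceil,\qquad t=q+2,\qquad X=(c-1)^2/k.
\]
The hypothesis gives $n\geq2(c-1+2k)^2/k\geq2X+8c$. We also have $cq\leq X+2c$. This is clear if $p=\lfloor c/2\rfloor$, since then $q\leq2$. Otherwise $p\geq k$, and $cq\leq c(c-1)/k+c\leq X+2c$. As $p\leq c/2$, it follows that
\begin{equation}\label{eq:room}
n-p-3c\geq tc,\qquad n-p\geq\tfrac32cq+c.
\end{equation}

Let $N$ be the largest multiple of $2c$ not exceeding $n-p-c$. By \eqref{eq:room}, $N\geq tc$. Split the indices from $N$ onwards into
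\[
Y=\{N,\dots,n-p-1\},\qquad T=\{n-p,\dots,n-1\}.
\]
For $y\in Y$ let $u_y=(-y)\bmod c$, and let $U=\sum_yu_y$. Since $c\leq|Y|<3c$,
\[
\tfrac12c(c-1)\leq U\leq\tfrac32c(c-1).
\]

Next we choose integers $v_i$ for $i\in T$. Start from $v_i=i\bmod c$; the sum of these is at most $p(c-1)\leq U$. As long as the sum is less than $U$, add $c$ to a smallest $v_i$. An entry is increased only when it is below $U/p$. At the end, with $V=\sum_iv_i$, we therefore have
\[
0\leq V-U<c,\qquad v_i\equiv i\pmod c,\qquad v_i\leq\frac Up+c\leq\tfrac32cq+c\leq i,
\]
where the last inequality comes from \eqref{eq:room}.

The real matrix $(u_yv_i/V)_{y\in Y,\,i\in T}$ has row sums $u_y$ and column sums at most $v_i$. Its entries are nonnegative and at most $(c-1)(1/p+c/U)\leq t$. By the integrality theorem for network flows, there is an integer matrix $(a_{yi})$ with
\[
0\leq a_{yi}\leq t,\qquad\sum_ia_{yi}=u_y,\qquad\sum_ya_{yi}\leq v_i.
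\]
For $y\in Y$ and $1\leq\nu\leq t$, let $A_{y\nu}=\{i\in T:a_{yi}\geq\nu\}$ and
\[
G_{y\nu}=z_{A_{y\nu}}\,h_{c-|A_{y\nu}|}\big(A_{y\nu}\cup\{y\}\big).
\]
Since $|A_{y\nu}|\leq p$, these polynomials are admissible by \eqref{eq:adm}. Define
\[
F=\prod_{y,\nu}G_{y\nu}\cdot\prod_{y\in Y}z_y^{\,y+u_y-tc}\cdot\prod_{i\in T}z_i^{\,i-v_i}\cdot Q,
\qquad Q=\prod_{i\in T}z_i^{\,v_i-\sum_ya_{yi}}.
\]
The exponents in the two middle products are nonnegative multiples of $c$. Thus $F$ is a product of admissible polynomials and the remainder $Q$, whose degree is $V-U<c$.

It remains to evaluate $\Lambda_N(F)$. Give the variable $z_i$ the weight $i$. Every index in $T$ exceeds every index in $Y$, so $G_{y\nu}$ has a unique monomial of least weight, namely $z_{A_{y\nu}}z_y^{c-|A_{y\nu}|}$. Multiplying these, we see that $\prod_{i\geq N}z_i^i$ is the unique monomial of least weight in $F$, and its coefficient is one. By the rearrangement inequality, every other permutation of the exponents $N,\dots,n-1$ has smaller weight, and so cannot occur in $F$. Hence $\Lambda_N(F)=1$. By \eqref{eq:split} and Lemma~\ref{lem:crit}, $\Llin=\rho$. This completes the proof of Theorem~\ref{thm:lin}.

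\section{General Sampling for $k$-sparse Signals}

We now ask whether nonlinear samplers allow much shorter lists. We first keep continuity, and then drop every regularity assumption.

\subsection{Continuous samplers}\label{sec:cont}

\begin{theorem}\label{thm:cont}
Let $2k\leq m<n$ and $n'=n-2k+1$. Put $\gamma=m-2k+1$ if $\K=\R$, and $\gamma=m-\lceil3k/2\rceil+1$ if $\K=\C$. Then
\[
1+\frac{n'(n'-\gamma)}{2\gamma}\leq\Lcont\leq\Llin\leq\rho.
\]
In particular, if $m=o(n)$, then
\[
\Lcont=(1+o(1))\,\frac{n^2}{2(m-2k+1)}
\]
for real signals. The same holds for complex signals when $k=1$ or $k=o(m)$.
\end{theorem}

We choose the defeating basis one vector at a time. First fix $2k-1$ orthonormal vectors $\psi_2,\dots,\psi_k,\chi_1,\dots,\chi_k$, which we call anchors.

\begin{lemma}\label{lem:step}
Let $\mathcal V$ be a subspace of dimension $d\geq1$ over $\K$, orthogonal to the anchors. Let $f_1,\dots,f_t$ be continuous samplers, where $t\gamma\leq d-1$. Then there is a unit vector $\psi\in\mathcal V$ such that every orthonormal basis containing $\psi$ and the anchors defeats all of $f_1,\dots,f_t$.
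\end{lemma}

\begin{proof}
Let $\mathcal P$ be the projective space of $\K$-lines in $\mathcal V$. Its cohomology with coefficients in $\mathbb F_2$ is $\mathbb F_2[\xi]/(\xi^d)$, where $\xi$ has degree $\delta$. Let $E$ be the real vector bundle over $\mathcal P$ whose fibre over a line $\ell$ consists of the tuples
\[
e=(\ba_1,\dots,\ba_k,w_1,\dots,w_k),\qquad\ba_1\in\ell,\quad\ba_i\in\K\psi_i\ \ (i\geq2),\quad w_i\in\R.
\]
It is the sum of the tautological bundle and a trivial bundle. Its rank is $r=(\delta+1)k$, and its total Stiefel--Whitney class is $1+\xi$.

Writing $w^+=\max\{w,0\}$, define
\[
\x(e)=\sum_{i=1}^k\left[\Big(1-\frac{w_i^+}{\|\ba_i\|}\Big)^{+}\ba_i+\big(w_i-\|\ba_i\|\big)^+\chi_i\right],
\]
where the first term in a bracket is zero if $\ba_i=0$. This map is continuous. In each bracket at most one term is nonzero, so $\x(e)$ is $k$-sparse in any basis containing the anchors and a unit vector of $\ell$.

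Moreover, $\x(e)\neq\x(-e)$ whenever $e\neq0$. To see this, choose $i$ with $(\ba_i,w_i)\neq0$. By symmetry we may assume $w_i\geq0$. The $i$-th bracket of $\x(-e)$ is then $-\ba_i$. If $\ba_i\neq0$, this differs from the $i$-th bracket of $\x(e)$, whose component along $\ba_i$ is a nonnegative multiple of $\ba_i$. If $\ba_i=0$, the $i$-th bracket of $\x(e)$ is $w_i\chi_i\neq0$. Different brackets lie in orthogonal subspaces, so the claim follows.

Let $O_j\subseteq\mathcal P$ be the set of lines over which $f_j(\x(e))-f_j(\x(-e))$ is nonzero for all unit vectors $e$. It is open, by compactness of the unit spheres. This difference is an odd function of $e$ with values in $\R^{\delta m}$. On the real projectivization of $E|_{O_j}$, it therefore defines a nowhere vanishing section of the sum of $\delta m$ copies of the tautological real line bundle. If $\omega$ is the first Stiefel--Whitney class of that line bundle, we get $\omega^{\delta m}=0$.

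By the projective bundle theorem \cite{Husemoller}, the cohomology of this projectivization is a free $H^*(O_j;\mathbb F_2)$-module with basis $1,\omega,\dots,\omega^{r-1}$, and $\omega^r=\xi\omega^{r-\delta}$. Since $\gamma=m+1-\lceil r/\delta\rceil$, we have $r-1+\delta\gamma\geq\delta m$. Hence
\[
\xi^\gamma\omega^{r-1}=\omega^{r-1+\delta\gamma}=0,
\]
so $\xi^\gamma$ restricts to zero on $O_j$.

On the other hand, $\xi^{t\gamma}\neq0$ on $\mathcal P$. By the fact on cup products, some line lies outside all the $O_j$. Over this line, each $f_j$ takes the same value on two distinct vectors $\x(e)$ and $\x(-e)$. A unit vector on the line is the required $\psi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Apply Lemma~\ref{lem:step} for $d=n',n'-1,\dots,1$. At each step use a new group of $\lfloor(d-1)/\gamma\rfloor$ samplers, and take $\mathcal V$ orthogonal to the anchors and to all vectors already chosen. The resulting basis defeats
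\[
\sum_{i=0}^{n'-1}\Big\lfloor\frac i\gamma\Big\rfloor
\geq\frac1\gamma\left(\frac{n'(n'-1)}2-\frac{n'(\gamma-1)}2\right)
=\frac{n'(n'-\gamma)}{2\gamma}
\]
prescribed samplers. Here we used that the residues of $0,\dots,n'-1$ modulo $\gamma$ have average at most $(\gamma-1)/2$. The upper bounds follow from Theorem~\ref{thm:lin}(a).
\end{proof}

\subsection{Arbitrary quantized samplers}

For $b$-bit samplers it is convenient to put
\[
\lambda=\log_2(1/\varepsilon),\qquad\beta=\frac{b}{\delta\lambda}.
\]
Thus $\beta$ is the number of scalars of precision $\varepsilon$ that fit into $b$ bits, and it plays the role of $m$.

\begin{theorem}\label{thm:bit}
Let $k\geq2$ and $0<\beta<n$. Then
\[
\Lbit\geq1+\frac{(n-\beta)^2}{4\beta}.
\]
Conversely, there is an absolute constant $C$ such that $\Lbit\leq Cn^2/\beta$ whenever $\beta\geq Ck\log(en/k)$. Consequently, for $Ck\log(en/k)\leq\beta\leq n/2$,
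\[
\Lbit=\Theta\!\left(\frac{n^2\log(1/\varepsilon)}{b}\right)
\]
with absolute implied constants.
\end{theorem}

For the upper bound we need lists that are well conditioned.

\begin{lemma}\label{lem:stable}
There is an absolute constant $C_0$ with the following property. If $M\geq C_0k\log(en/k)$ and $R=\lceil C_0n^2/M\rceil$, then there are real $M\times n$ matrices $\bG_1,\dots,\bG_R$ such that, for every orthonormal basis $\bPsi$ of $\K^n$, some $j$ satisfies
\begin{equation}\label{eq:stable}
\tfrac14\|\bv\|\leq\|\bG_j\bv\|\leq64\|\bv\|\qquad\text{for all }\bv\in\Sigma_{2k}(\bPsi).
\end{equation}
\end{lemma}

\begin{proof}
Take all entries independent, Gaussian, with mean zero and variance $1/M$. We use two standard estimates \cite{DS}. On a fixed real subspace of dimension $r\leq M$, all singular values of $\bG_j$ are within $\sqrt{r/M}+\tau$ of $1$, except with probability at most $2e^{-M\tau^2/2}$. Also, a $\kappa$-Lipschitz function of independent standard Gaussians exceeds its mean by more than $\tau$ with probability at most $e^{-\tau^2/(2\kappa^2)}$.

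For $\bE\in\K^{n\times n}$, let $N_j(\bE)$ be the maximum of $\|\bG_j\bE\mathbf s\|$ over the unit vectors $\mathbf s$ with at most $2k$ nonzero entries. The average $N=R^{-1}\sum_jN_j$ is a seminorm.

Fix $\bE$ with $\|\bE\|\leq1$. The real and imaginary parts of the vectors $\bE\mathbf s$ lie in a union of $\binom n{2k}$ real subspaces, each of dimension at most $4k$. For large $C_0$ we have $\sqrt{4k/M}\leq\frac14$ and $2\binom n{2k}\leq e^{M/64}$. Hence
\[
\Pr\big(N_j(\bE)>\tfrac54+\tau\big)\leq e^{M/64-M\tau^2/2},
\]
and integration shows that the mean of $N_j(\bE)$ is at most $3$. As a function of the underlying standard Gaussians, $N(\bE)$ is $(MR)^{-1/2}$-Lipschitz. So $N(\bE)\leq4$, except with probability at most $e^{-MR/2}$.

Similarly, fix a basis $\bPsi_0$. For each $j$, the inequality
\begin{equation}\label{eq:half}
\|\bG_j\bv\|\geq\tfrac12\|\bv\|\qquad\text{for all }\bv\in\Sigma_{2k}(\bPsi_0)
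\end{equation}
fails with probability at most $e^{-M/64}$. The probability that it fails for more than half of the indices is at most $2^Re^{-MR/128}\leq e^{-MR/256}$.

In the operator norm, take a $\frac12$-net of the unit ball of $\K^{n\times n}$ and a $\frac1{256}$-net of the set of orthonormal bases. They have at most $5^{2n^2}$ and $513^{2n^2}$ elements. Since $MR\geq C_0n^2$, for large $C_0$ there is an outcome in which the two conclusions above hold at all points of the respective nets. The first net then gives $N(\bE)\leq8\|\bE\|$ for every $\bE$.

Given $\bPsi$, choose $\bPsi_0$ in the second net with $\|\bPsi-\bPsi_0\|\leq\frac1{256}$. Then $N(\bPsi-\bPsi_0)\leq\frac1{32}$ and $N(\bPsi)\leq8$. Thus at most $R/8$ indices have $N_j(\bPsi-\bPsi_0)>\frac14$, and at most $R/8$ have $N_j(\bPsi)>64$. At least $R/2$ indices satisfy \eqref{eq:half}. Any of these that lies outside the two exceptional sets satisfies \eqref{eq:stable}.
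\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
For the lower bound we build a basis in rounds. Suppose that the orthogonal complement $\mathcal V$ of the vectors chosen so far has dimension $d\geq1$. In the unit ball of $\mathcal V$, take a maximal set of points whose pairwise distances exceed $\varepsilon$. The closed $\varepsilon$-balls around them cover the unit ball. Comparing volumes, there are at least $\varepsilon^{-\delta d}=2^{bd/\beta}$ points.

Take a new group of $t=\lceil d/\beta\rceil-1$ samplers. Together they have at most $2^{tb}<2^{bd/\beta}$ possible outputs. Hence two of the points, $\x$ and $\y$, receive the same output from every sampler in the group. Choose a subspace of $\mathcal V$ of dimension $\min\{2,d\}$ containing both, and add an orthonormal basis of it to the chosen vectors. Both $\x$ and $\y$ are $2$-sparse however the basis is completed, so the whole group is defeated.

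The rounds have $d=n,n-2,n-4,\dots$. The number of prescribed samplers that they defeat is at least
\[
\frac1\beta\sum_{j\geq0}(n-\beta-2j)^+\geq\frac1\beta\int_0^\infty(n-\beta-2\tau)^+\,d\tau=\frac{(n-\beta)^2}{4\beta}.
\]

For the upper bound, apply Lemma~\ref{lem:stable} with $M=\lfloor\beta/12\rfloor$. The ball of radius $64$ in $\K^M$ has an $\varepsilon/8$-net with at most
\[
(1+1024/\varepsilon)^{\delta M}\leq2^{12\delta M\lambda}\leq2^b
\]
points. Let the $j$-th sampler output a net point nearest to $\bG_j\x$. Suppose that $j$ satisfies \eqref{eq:stable}, and that $\x,\y\in\Sigma_k(\bPsi)$ lie in the unit ball and have the same output. Then $\|\bG_j(\x-\y)\|\leq\varepsilon/4$, so $\|\x-\y\|\leq\varepsilon$. The list is therefore universal, and its length is $O(n^2/\beta)$.
\end{proof}

At high precision the two bounds can be brought much closer. Fix $n$, $k$ and $\beta$ with $2k<\beta<n$, and take a universal list from Theorem~\ref{thm:lin}(a) with $m=\lceil\beta\rceil-1$. By compactness of the set of bases, there is $\theta>0$ such that in every basis some matrix of the list satisfies $\|\bPhi_j\bv\|\geq\theta\|\bv\|$ on $\Sigma_{2k}(\bPsi)$. Rounding the outputs to a $\theta\varepsilon/2$-net takes $\delta m\lambda+O(1)$ bits, where the constant does not depend on $\varepsilon$. For small $\varepsilon$ this is at most $b$, and so
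\[
1+\frac{(n-\beta)^2}{4\beta}\leq\Lbit\leq1+\frac{n^2}{2(\beta-2k)}.
\]
When $k=o(\beta)$ and $\beta=o(n)$, this determines the necessary number of random bits, $\log_2\Lbit$, to within $1+o(1)$.

\section{Sampling for $1$-sparse Signals}

Theorems~\ref{thm:lin} and~\ref{thm:cont} include $k=1$. Thus $1$-sparse signals are no exception for continuous samplers: over both fields, $\Lcont=(1+o(1))\,n^2/(2(m-1))$ when $2\leq m=o(n)$. The sampler of \cite{AM} escapes this bound through a discontinuous sign pattern, which takes a number of bits proportional to $n$. We now show that with substantially fewer bits a long list is again necessary. Unlike the case $k\geq2$, its length does not grow with the precision.

\begin{theorem}\label{thm:one}
There is an absolute constant $C$ such that, for $k=1$ and $C\log(n/\varepsilon)\leq b\leq n/C$,
\[
\Lbit=\Theta\!\left(\frac{n^2}{b}\right)
\]
with absolute implied constants.
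\end{theorem}

\begin{proof}
For the lower bound we use a theorem of Frankl and R\"odl \cite{FR}. It provides an absolute $\eta>0$ such that, for all large $d$ divisible by $4$, every subset of $\{\pm1\}^d$ with more than $2^{(1-\eta)d}$ elements contains two orthogonal vectors.

For large $C$, the hypothesis forces $n$ to be large. Put $d=4\lfloor n/8\rfloor$ and $t=\lceil\eta d/b\rceil-1$. Then $t\geq\eta n/(8b)$ and $tb<\eta d$. Every subspace of dimension at least $n/2$ contains an isometric copy of $d^{-1/2}\{\pm1\}^d$. Any $t$ samplers split this copy into at most $2^{tb}$ classes, and the largest class contains two orthogonal unit vectors. Their distance is $\sqrt2>\varepsilon$, so any basis containing both of them defeats all $t$ samplers.

Add these two vectors to the basis, pass to their orthogonal complement, and repeat with a new group. We can do this $\lfloor n/4\rfloor$ times. Hence $\Lbit>t\lfloor n/4\rfloor=\Omega(n^2/b)$.

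For the upper bound, apply Lemma~\ref{lem:stable} with $k=1$ and $M=\lfloor b/50\rfloor$. The $j$-th sampler outputs a special symbol if $\bG_j\x=0$. Otherwise it outputs two items:
\begin{enumerate}
\item a point $\bu$ nearest to $\bG_j\x/\|\bG_j\x\|$ in a $2^{-10}$-net of the unit sphere of $\K^M$;
\item a point nearest to $\bu^H\bG_j\x$ in an $\varepsilon/16$-net of $\{a\in\K:|a|\leq64\}$.
\end{enumerate}
This takes at most $24M+2\lambda+25\leq b$ bits.

Given $\bPsi$, choose $j$ as in \eqref{eq:stable}. Let $\x,\y\in\Sigma_1(\bPsi)$ lie in the unit ball and have the same output. If the output is the special symbol, both vectors are zero. Otherwise put $\x'=\x/\|\bG_j\x\|$ and $\y'=\y/\|\bG_j\y\|$. Both have norm at least $2^{-6}$, while the first item gives
\[
\|\x'-\y'\|\leq4\|\bG_j(\x'-\y')\|\leq2^{-7}.
\]
So $\x$ and $\y$ are not orthogonal, and they must be multiples of the same basis vector. Then $\bG_j(\x-\y)$ is a scalar multiple of $\bG_j\x$, and the second item gives
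\[
\frac\varepsilon8\geq\big|\bu^H\bG_j(\x-\y)\big|\geq\frac12\|\bG_j(\x-\y)\|\geq\frac18\|\x-\y\|.
\]
The list is therefore universal, and its length is $O(n^2/b)$.
\end{proof}

\section{Conclusions}

The obstruction found in \cite{AM} for one deterministic sampler persists for lists whose length is quadratic in $n$, divided by the number of samples. For complex matrices we found the exact threshold in the ranges of Theorem~\ref{thm:lin}(b). For continuous samplers of real signals we found its leading term when $m=o(n)$. For arbitrary quantized samplers we found its order, both for $k\geq2$ and for $k=1$. In terms of randomness, a random sampler with $m=o(n)$ continuous real samples needs $2\log_2n-\log_2(m-2k+1)-1+o(1)$ random bits to have any chance of success in every basis, and linear samplers attain this.

Three gaps remain. Outside the four ranges of Theorem~\ref{thm:lin}(b), the complex linear threshold is determined only up to an additive error less than $m-2k+1$. For continuous complex samplers with $k\geq2$ and $m$ comparable to $k$, our two bounds have different leading terms. For arbitrary quantized samplers, a factor of two remains at high precision.

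\end{document}
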